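\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\B{\mathbb{B}}
\def\E{\mathbb{E}}
\def\Loss{\mathcal{L}}
\def\near{\mathrm{near}}
\def\lst{\mathrm{list}}

\begin{document}

\title{Sensitivity of Dynamically Augmented CVaR for MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper investigates approximate minimization of the Dynamically augmented Conditional Value-at-Risk (DCVaR) for finite Markov Decision Processes by nonrandomized policies that do not observe tail risk levels. Feinberg and Ding proved that one such policy attains the value of the underlying game against all optimal policies of Nature. We show that, if Nature is only $\delta$-optimal, then the worst-case loss of the best such policy over $N$ steps is exactly $(2^{N-1}-1)\delta$, until this loss reaches a fraction of the cost range that does not depend on $N$. For discounted infinite-horizon problems we find the sharp H\"older exponent of the loss. It follows that, for a fixed tail risk level in $(0,1)$ and a sufficiently small fixed additive error, finding a policy of this class with nearly minimal DCVaR is \#P-hard, and learning one takes $4^N$ samples up to polynomial factors. Both finite-horizon tasks become polynomial if the definition of DCVaR admits only persistently optimal policies of Nature. This is proved by introducing a new rule for selecting slopes of the value functions.
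\end{abstract}

\section{Introduction}\label{s1}

The Conditional Value-at-Risk (CVaR) of a random cost at a tail risk level $\alpha$ is the mean of the worst $\alpha$-fraction of its outcomes. For a Markov Decision Process (MDP), the static CVaR applies this functional to the total cost, and it can be minimized by keeping track of accumulated costs; see B\"auerle and Ott~\cite{BO}. Chow et al.~\cite{CTMP}, relying on a decomposition due to Pflug and Pichler~\cite{PP}, kept track of the tail risk level instead. This leads to a game between a Decision Maker (DM), who chooses actions, and Nature, who distributes the current level among the possible next states. Hau et al.~\cite{Hau} found that the value $v$ of this game can be smaller than the minimal static CVaR, and Godbout and Durand~\cite{GD} analyzed the causes of this gap.

Feinberg and Ding~\cite{FD} identified an objective whose minimum is $v$. The Dynamically augmented CVaR (DCVaR) of a policy is its largest expected cost against optimal policies of Nature. Their main result \cite[Theorem 5.2]{FD} is that the minimum is attained by a nonrandomized risk-independent policy, that is, by a nonrandomized policy of the original MDP. This policy is generated by their Algorithm DCVaR. The result concerns exact objects: Nature is exactly optimal, and the model and its value functions are known exactly. The present paper determines how far it extends to approximate ones. We are not aware of earlier bounds of this kind.

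Our first results are lower bounds, with matching upper bounds, for nonrandomized risk-independent policies. If Nature may use any $\delta$-optimal policy, then the unavoidable loss over $N$ steps is $(2^{N-1}-1)\delta$ in the worst case, and this formula holds until the loss is of the order of $1-\alpha$ times the cost range. Thus, an exponentially small tolerance produces a gap of the same order as the largest possible gap between $v$ and the static CVaR. For an infinite horizon with a discount factor $\beta$, the sharp H\"older exponent of the loss is $\ln(1/\beta)/\ln(2/\beta)$. These bounds affect DCVaR itself, because a small mistake of the DM gives an exactly optimal Nature a small tolerance. We deduce that minimizing DCVaR over this class of policies to a small \emph{constant} accuracy is \#P-hard and needs $4^N$ samples. In contrast, the static CVaR admits polynomial sample bounds and approximation by discretization \cite{CL,Muni,WKS}.

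Our other results show how to remove this instability. The appendix of \cite{FD} distinguishes optimal policies of Nature from persistently optimal ones, which attain the maximum in the optimality equation after every history. We construct a nonrandomized risk-independent policy whose loss, for total costs bounded by 1, is at most $10(N+1)^3S^{1/3}$, where $S$ is the expected total amount by which Nature misses these maxima. Consequently, if DCVaR is defined through persistently optimal policies, then its minimum is still $v$, and for finite horizons nearly optimal policies can be computed and learned with polynomial resources.

Several ideas used below come from earlier work. Carrying a supergradient of the value function along the trajectory is the idea of Algorithm DCVaR~\cite{FD}. In the literature on games, $\delta$-optimal policies are called $\delta$-safe; see McCracken and Bowling~\cite{MB}. Ganzfried and Sandholm~\cite{GS} showed that a player can remain safe while risking what has been gained from the opponent's mistakes; see also \cite{BS,JT}. In our examples Nature combines this principle with the gambler's doubling of stakes. Lemma~\ref{lpert} is a variant of the simulation lemma of Kearns and Singh~\cite{KS}.

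Section~\ref{s2} describes the game. Section~\ref{s3} presents the algorithm and the main theorems. Sections~\ref{s4} and~\ref{s5} prove the upper and lower bounds for $\delta$-optimal policies of Nature. Section~\ref{s6} studies an auxiliary problem of selecting endpoints of intervals, and Section~\ref{s7} uses it to prove the polynomial bound. Section~\ref{s8} deals with computation and learning.

\section{Preliminaries: DCVaR and Nearly Optimal Policies of Nature}\label{s2}

Consider an MDP $(\X,\A,A(\cdot),c,p)$ with finite sets of states and actions, an initial state $x$, a horizon $N\le\infty$, and a discount factor $\beta\in(0,1]$, where $\beta<1$ if $N=\infty$. We call these data a \emph{problem}. The total cost is
\[
Z_N:=\sum_{t=0}^{N-1}\beta^tc(x_t,a_t,x_{t+1})+\beta^Nv_0(x_N),
\]
where the terminal cost is omitted if $N=\infty$. A history $h_t=x_0,a_0,\ldots,x_t$ is \emph{feasible} if $x_0=x$, all its actions are available, and all its transitions have positive probabilities. A problem is \emph{$K$-bounded}, where $K>0$, if either $N<\infty$ and $|Z_N|\le K$ on feasible trajectories, or $N=\infty$ and $|c|\le(1-\beta)K$. The initial tail risk level $\alpha\in(0,1)$ is fixed.

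We use the form of the game called DRMDP1 in \cite[Section 4]{FD}. It starts at $(x_0,y_0)=(x,\alpha)$. At a state $(x_t,y_t)$ the DM chooses $a_t\in A(x_t)$. Then Nature chooses an \emph{allocation} of $y_t$, which is a collection of levels $y(x')\in[0,1]$ for the possible next states such that $\sum_{x'}p(x'|x_t,a_t)y(x')=y_t$. The state $x_{t+1}$ is drawn from $p(\cdot|x_t,a_t)$, the new level is $y_{t+1}:=y(x_{t+1})$, and the DM pays $y_{t+1}c(x_t,a_t,x_{t+1})$. The terminal payment is $y_Nv_0(x_N)$.

The sets of randomized history-dependent policies of the DM and Nature are $\Pi^\A$ and $\Pi^\B$. The set $\Pi\subset\Pi^\A$ of risk-independent policies consists of those that depend only on $h_t$, and $\Pi_{NR}\subset\Pi$ consists of the nonrandomized ones. The process $(y_t)$ is a bounded martingale. Therefore, by \cite[Theorem 4.2]{FD}, the payoff used in the definition of DCVaR is
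\begin{equation}\label{epay}
v(\pi^\A,\pi^\B):=v_N(x,\alpha,\pi^\A,\pi^\B)=\alpha^{-1}\E[y_NZ_N],
\end{equation}
where $y_\infty:=\lim_t y_t$. We write $v:=v_N(x,\alpha)$ for the value of the game.

Let $V_n(\cdot,y)$ and $Q_n(\cdot,y,a)$ be the $n$-horizon value functions of the DRMDP1. They are concave and continuous in $y$ \cite[Lemma 7.1]{FD}, and for $\beta<1$ they converge uniformly to their infinite-horizon versions. It is convenient to include accumulated costs in them. For a feasible history $h=h_t$, put $z(h):=\sum_{s<t}\beta^sc(x_s,a_s,x_{s+1})$ and
\[
V_h(y):=yz(h)+\beta^tV_{N-t}(x_t,y),\qquad Q_{h,a}(y):=yz(h)+\beta^tQ_{N-t}(x_t,y,a).
\]
The optimality equations of \cite[Section 4]{FD} take the form
\begin{equation}\label{eopt}
V_h(y)=\min_{a\in A(x_t)}Q_{h,a}(y),\qquad Q_{h,a}(y)=\max\sum_{x'}p(x'|x_t,a)V_{hax'}(y(x')),
\end{equation}
where the maximum is over allocations of $y$. In addition, $V_h(0)=0$, $V_{h_0}(\alpha)=\alpha v$, and $V_{h_N}(y)=yZ_N$ if $N<\infty$. An allocation attaining the maximum is called optimal.

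For $\delta\ge0$, a policy $\pi^\B$ is \emph{$\delta$-optimal} if $v(\pi^\A,\pi^\B)\ge v-\delta$ for all $\pi^\A\in\Pi^\A$. The $0$-optimal policies are the optimal policies of \cite{FD}, apart from their behavior for other initial states, which can be prescribed separately. A policy of Nature is \emph{persistently optimal} if it chooses optimal allocations after all histories. Such policies exist and are optimal \cite[Theorem A.4]{FD}. For $\phi\in\Pi_{NR}$ define the losses
\[
\Loss_\delta(\phi):=\sup_{\pi^\B\ \delta\text{-optimal}}v(\phi,\pi^\B)-v,\qquad
\Loss_{\rm p}(\phi):=\sup_{\pi^\B\text{ persistently optimal}}v(\phi,\pi^\B)-v.
\]
Then $0\le\Loss_{\rm p}\le\Loss_0\le\Loss_\delta$, and by \cite[Definition 4.1]{FD}
\[
\Loss_0(\phi)={\rm DCVaR}_\alpha(Z_N;x,\phi)-v.
\]
The main theorem of \cite{FD} gives $\min_\phi\Loss_0(\phi)=0$. If $\delta$ is so large that Nature is unrestricted, then $\min_\phi\Loss_\delta(\phi)$ is the gap between the minimal static CVaR and $v$ \cite[Corollary 3.4]{FD}.

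Let $\E_t$ denote the conditional expectation given the play up to and including Nature's move at time $t$. The amounts by which the two players miss the optima in \eqref{eopt} are
\[
r_t:=Q_{h_t,a_t}(y_t)-V_{h_t}(y_t)\ge0,\qquad s_t:=Q_{h_t,a_t}(y_t)-\E_tV_{h_{t+1}}(y_{t+1})\ge0.
\]
We call $S(\pi^\A,\pi^\B):=\alpha^{-1}\E\sum_{t<N}s_t$ the \emph{slack} of Nature. It vanishes for persistently optimal policies. For finite $T\le N$,
\begin{equation}\label{etel}
\E V_{h_T}(y_T)=\alpha v+\E\sum_{t<T}(r_t-s_t).
\end{equation}

For a concave function $f$ on $[0,1]$, let $\partial f(y)$ be the set of real numbers $m$ such that $f(y')\le f(y)+m(y'-y)$ for all $y'\in[0,1]$. If $f$ is Lipschitz, this set is a closed interval whose finite endpoints are the one-sided derivatives at $y$. It is a half-line if $y\in\{0,1\}$.

\begin{lemma}\label{lbasic}
Let $h$ be a feasible history.

{\rm(a)} All difference quotients of $V_h$ and $Q_{h,a}$ lie between the infimum and the supremum of $Z_N$ over feasible continuations of $h$.

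{\rm(b)} If $h$ is not terminal and $m$ is a finite endpoint of $\partial V_h(y)$, then $Q_{h,a}(y)=V_h(y)$ and $m\in\partial Q_{h,a}(y)$ for some available action $a$.

{\rm(c)} If $m\in\partial Q_{h,a}(y)$ and $y(\cdot)$ is an optimal allocation of $y$, then $m\in\partial V_{hax'}(y(x'))$ for every possible next state $x'$.
\end{lemma}
\begin{proof}
(a) An allocation of one level can be turned into an allocation of any other level by moving all its components in the same direction. Hence both operations in \eqref{eopt} preserve upper and lower bounds on difference quotients. The claim follows by backward induction for $N<\infty$ and by passing to the limit for $N=\infty$.

(b) A one-sided derivative of the minimum of finitely many concave functions equals the corresponding derivative of one of the functions attaining the minimum.

(c) For an allocation $y'(\cdot)$ of an arbitrary level $y'$,
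\[
\sum_{x'}p(x'|x_t,a)\bigl[V_{hax'}(y'(x'))-my'(x')\bigr]\le Q_{h,a}(y')-my'\le Q_{h,a}(y)-my,
\]
with equalities for $y(\cdot)$. Thus $y(\cdot)$ maximizes the sum over all collections of numbers from $[0,1]$, and so it maximizes each term.
\end{proof}

For a $K$-bounded problem with $N=\infty$, the total costs of the continuations of $h_T$ differ by at most $2K\beta^T$. Since $\E y_T=\alpha$, formula \eqref{epay} and Lemma~\ref{lbasic}(a) give
\begin{equation}\label{etrunc}
v(\pi^\A,\pi^\B)\le\alpha^{-1}\E V_{h_T}(y_T)+2K\beta^T.
\end{equation}
For $N<\infty$ we have $v(\pi^\A,\pi^\B)=\alpha^{-1}\E V_{h_N}(y_N)$.

\section{Formulation of the Main Results}\label{s3}

Let $\omega_N(\delta)$ be the supremum of $\min_{\phi\in\Pi_{NR}}\Loss_\delta(\phi)$ over all 1-bounded problems with a finite horizon $N$, and let
\[
\kappa:=2^{-12}(1-\alpha),\qquad \gamma(\beta):=\frac{\ln(1/\beta)}{\ln(2/\beta)}.
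\]

\begin{theorem}\label{T1}
{\rm(i)} For $N=2,3,\ldots$ and $\delta\ge0$,
\[
\min\{(2^{N-1}-1)\delta,\ \kappa\}\le\omega_N(\delta)\le\min\{(2^{N-1}-1)\delta,\ 2(1-\alpha)\}.
\]
A single problem with $\beta=1$, two actions, and $N+3$ states gives the lower bound for all $\delta$.

{\rm(ii)} Let $N=\infty$ and $\beta\in(0,1)$. Every 1-bounded problem has a policy $\phi\in\Pi_{NR}$ such that $\Loss_\delta(\phi)\le3\delta^{\gamma(\beta)}$ for all $\delta\in[0,1]$. For every $\gamma'>\gamma(\beta)$ there is a 1-bounded problem with three states and two actions such that $\inf_{\phi\in\Pi_{NR}}\Loss_\delta(\phi)\ge\delta^{\gamma'}$ for all sufficiently small $\delta>0$.
\end{theorem}

The next theorem concerns DCVaR exactly as it is defined in \cite{FD}. In statements on computation, all data including $\alpha$ are rational, and $N$ is written in unary. A \emph{learner} knows all data except $p$, may draw independent samples from any of the distributions $p(\cdot|z,a)$, and outputs a policy from $\Pi_{NR}$. The learner may be adaptive and randomized.

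\begin{theorem}\label{T2}
Fix $\alpha\in(0,1)$ and $\epsilon\in(0,\kappa)$, and consider 1-bounded problems with finite horizons.

{\rm(i)} Finding the first action of some policy $\phi\in\Pi_{NR}$ with ${\rm DCVaR}_\alpha(Z_N;x,\phi)\le v+\epsilon$ is \#P-hard under polynomial-time Turing reductions, even for $\beta=1$ and two actions.

{\rm(ii)} For each $N\ge3$, a learner that outputs such a policy with probability at least $3/4$, for all such problems with horizon $N$, two actions, and $N+5$ states, needs at least $4^N$ samples in the worst case. For every $\epsilon>0$, a number of samples equal to $4^N$ times a polynomial in $N$, $|\X|$, $|\A|$, $1/\alpha$, and $1/\epsilon$ is sufficient.
\end{theorem}

The upper bounds come from the following variant of Algorithm DCVaR. It coordinates the choice of a slope with the choice of an action, because $\partial Q_{h,a}(y)$ may be a proper subset of $\partial V_h(y)$ for an optimal action $a$. The nominal levels $\hat y_t$ are computed by the DM and need not equal the true levels $y_t$.

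\medskip\noindent\textbf{Algorithm Slope.}

1. Set $\hat y_0:=\alpha$, and let $m_0$ be an endpoint of $\partial V_{h_0}(\alpha)$.

2. At each time $t<N$ perform steps 2.1--2.3.

2.1. Select a finite endpoint $m_{t+1}$ of the interval $J_t:=\partial V_{h_t}(\hat y_t)$ by one of the two rules below.

2.2. Play an action $a_t$ such that $Q_{h_t,a_t}(\hat y_t)=V_{h_t}(\hat y_t)$ and $m_{t+1}\in\partial Q_{h_t,a_t}(\hat y_t)$.

2.3. Compute an optimal allocation $\hat y(\cdot)$ of $\hat y_t$, observe $x_{t+1}$, and set $\hat y_{t+1}:=\hat y(x_{t+1})$.

\medskip
Ties are broken in a fixed way. By Lemma~\ref{lbasic}, the algorithm defines a policy from $\Pi_{NR}$, and $m_t\in\partial V_{h_t}(\hat y_t)$ for all finite $t\le N$. Let $\Delta_t(u)$ be the distance from a number $u$ to the nearest finite endpoint of $J_t$.

\medskip\noindent\textbf{Nearest rule.} Let $m_{t+1}$ be an endpoint of $J_t$ nearest to $m_t$.

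\medskip\noindent\textbf{List rule.} The DM keeps a list of records $(u_i,\rho_i,n_i)$, $i=1,\ldots,k$. Here $u_i$ is an earlier slope, $\rho_i$ is the permitted drift per step away from it, and $n_i$ is its age. Initially the list consists of the record $(m_0,0,1)$. At time $t$:

(L1) Let $j$ be the largest index such that $j=1$ or $\Delta_t(u_j)\le n_j\rho_{j-1}$. Delete the records $j+1,\ldots,k$.

(L2) Let $m_{t+1}$ be an endpoint of $J_t$ nearest to $u_j$. Replace $\rho_j$ with $\max\{\rho_j,\Delta_t(u_j)/n_j\}$.

(L3) Increase each $n_i$ by 1, and then append the record $(m_{t+1},0,1)$.

\medskip
We denote the resulting policies by $\phi^\near$ and $\phi^\lst$.

\begin{theorem}\label{T3}
For a $K$-bounded problem and an arbitrary $\pi^\B\in\Pi^\B$, let $S:=S(\phi^\lst,\pi^\B)$. If $N<\infty$, then
\[
v(\phi^\lst,\pi^\B)\le v+10(N+1)^3K^{2/3}S^{1/3}.
\]
If $N=\infty$, then $v(\phi^\lst,\pi^\B)\le v+10(T+1)^3K^{2/3}S^{1/3}+2K\beta^T$ for all $T=1,2,\ldots.$
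\end{theorem}

For fixed $K$ and $\beta$, the last bound gives a loss of $O(S^{1/3}\ln^3(1/S))$ as $S\to0$. The exponent $1/3$ does not depend on $\beta$, whereas $\gamma(\beta)\to0$ as $\beta\to1$. We do not claim that the exponents in Theorem~\ref{T3} are the best possible.

\begin{theorem}\label{T4}
For 1-bounded problems with finite horizons and for $\epsilon>0$, the actions of a policy $\phi\in\Pi_{NR}$ with $\Loss_{\rm p}(\phi)\le\epsilon$ can be computed in time polynomial in the input length, $1/\alpha$, and $1/\epsilon$. Such a policy can be learned with probability at least $3/4$ from a number of samples polynomial in $N$, $|\X|$, $|\A|$, $1/\alpha$, and $1/\epsilon$.
\end{theorem}

\section{Properties of the Nearest Rule}\label{s4}

Let the DM follow Algorithm Slope with either rule, and let Nature play an arbitrary policy. Put
\[
d_t:=y_t-\hat y_t,\qquad X_t:=V_{h_t}(y_t)-V_{h_t}(\hat y_t).
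\]
The distribution of $x_{t+1}$ does not depend on Nature's move. Hence $(d_t)$ is a martingale with $d_0=0$, and $\E V_{h_t}(\hat y_t)=\alpha v$ by steps 2.2 and 2.3. Thus
\begin{equation}\label{econe}
\E X_t=\E V_{h_t}(y_t)-\alpha v,\qquad X_t\le md_t\quad\text{for all }m\in\partial V_{h_t}(\hat y_t).
\end{equation}

\begin{lemma}\label{lnear}
If $N<\infty$, then $\Loss_\delta(\phi^\near)\le(2^{N-1}-1)\delta$. If $N=\infty$ and the problem is $K$-bounded, then $\Loss_\delta(\phi^\near)\le(2^{T-1}-1)\delta+2K\beta^T$ for all $T=1,2,\ldots.$
\end{lemma}
\begin{proof}
Let Nature play a $\delta$-optimal policy, and set $G_t:=\E[m_td_t]$. Since $m_{t+1}$ is determined by $h_t$, we have $G_{t+1}=\E[m_{t+1}d_t]$. In particular, $G_1=0$.

Consider the policy from $\Pi^\A$ that follows $\phi^\near$ before time $t$ and, from time $t$ on, chooses actions attaining the minimum in \eqref{eopt} at the true levels. By \eqref{etel}, and by \eqref{etrunc} if $N=\infty$, its payoff is at most $\alpha^{-1}\E V_{h_t}(y_t)$. This payoff is at least $v-\delta$. Therefore $\E X_t\ge-\alpha\delta$.

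The point $m_{t+1}$ is an endpoint of $J_t$ nearest to $m_t\in J_t$, so the reflected point $2m_t-m_{t+1}$ belongs to $J_t$. By \eqref{econe},
\[
-\alpha\delta\le\E[(2m_t-m_{t+1})d_t]=2G_t-G_{t+1}.
\]
Hence $G_{t+1}+\alpha\delta\le2(G_t+\alpha\delta)$, and $\E X_T\le G_T\le(2^{T-1}-1)\alpha\delta$. It remains to take $T=N$ or to apply \eqref{etrunc}.
\end{proof}

\section{An Insurance Problem and Proof of Theorem~\ref{T1}}\label{s5}

Let $0<q_0\le q_1\le\cdots<1/2$. The \emph{insurance problem} has working states $g_0,g_1,\ldots$, where $g_0$ is the initial state, and two absorbing cost-free states, an exit $\mathsf e$ and a failure $\mathsf f$. Terminal costs are zero. At the state $g_t$, where $t<N$, the actions are $a=1$ and $a=-1$, and the transitions are as follows.
\[
\begin{array}{c|ccc}
\text{next state}&g_{t+1}&\mathsf e&\mathsf f\\ \hline
\text{probability}&1-2q_t&(2-\alpha)q_t&\alpha q_t\\
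\text{cost}&aq_t&aq_t&aq_t+1-a
\end{array}
\]
Compared with $a=-1$, the action $a=1$ pays the premium $2q_t$ to avoid the loss 2 at a failure. For $N<\infty$ the state $g_N$ is absorbing and cost-free. For $N=\infty$ we take $q_t\equiv q$ and identify all the working states. Put $P_t:=\beta^t\prod_{s<t}(1-2q_s)$.

\begin{lemma}\label{lins}
In the insurance problem, $v=\sum_{t<N}P_tq_t$ and $V_N(g_0,y)\le\alpha v$ for all $y\in[0,1]$. Suppose that $1\le T<N$, $\delta\ge0$, and
\begin{equation}\label{elimit}
2^t\delta\le(1-\alpha)P_tq_{t-1}q_t,\qquad t=1,\ldots,T.
\end{equation}
Then for each $\phi\in\Pi_{NR}$ there is a $\delta$-optimal policy $\pi^\B$ such that $v(\phi,\pi^\B)=v+(2^T-1)\delta$.
\end{lemma}
\begin{proof}
At the state $(g_t,y)$ the expected one-step payment is
\begin{equation}\label{estage}
aq_ty+\alpha q_t(1-a)y(\mathsf f)\le q_t\bigl(\alpha+a(y-\alpha)\bigr),
\end{equation}
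with equality if $y(\mathsf f)=1$. A DM who observes $y$ can ensure that $a(y-\alpha)\le0$. Hence $V_N(g_0,y)\le\alpha\sum_{t<N}P_tq_t$ for all $y$.

Suppose that the current level is $\alpha(1+\chi_t)$, and Nature assigns the level 1 to $\mathsf f$ and the level $\alpha(1+\chi_{t+1})$ to $g_{t+1}$. The remaining level has to be
\[
y(\mathsf e)=\alpha\,\frac{q_t+\chi_t-(1-2q_t)\chi_{t+1}}{(2-\alpha)q_t}.
\]
All these levels belong to $[0,1]$ if
\begin{equation}\label{efeas}
|\chi_t|+|\chi_{t+1}|\le(1-\alpha)q_t.
\end{equation}
For such allocations and a sequence of actions $a_0,a_1,\ldots$ at the working states, the payoff \eqref{epay} equals $\sum_{t<N}P_tq_t(1+a_t\chi_t)$. The choice $\chi_t\equiv0$ proves the formula for $v$.

The policy $\phi$ determines a sequence $a_0^*,a_1^*,\ldots$ of actions at the working states. Put $\sigma_t:=2^{t-1}\delta/(P_tq_t)$ for $1\le t\le T$, and $\sigma_t:=0$ otherwise. Let Nature choose $\chi_{t+1}=a_{t+1}^*\sigma_{t+1}$ if $a_s=a_s^*$ for all $s\le t$, and $\chi_{t+1}=0$ otherwise. Condition \eqref{elimit} means that $\sigma_t\le(1-\alpha)q_{t-1}/2$, and so \eqref{efeas} holds.

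If the DM plays $a_0^*,a_1^*,\ldots$, then the payoff is $v+\sum_{t=1}^T2^{t-1}\delta=v+(2^T-1)\delta$. If the first deviation from this sequence occurs at a time $t\in\{1,\ldots,T\}$, then the payoff is
\[
v+\sum_{s=1}^{t-1}2^{s-1}\delta-2^{t-1}\delta=v-\delta.
\]
If it occurs at any other time, then the payoff is at least $v$. Against this nonrandomized policy of Nature, every policy from $\Pi^\A$ acts as a mixture of action sequences. Therefore Nature's policy is $\delta$-optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) Lemma~\ref{lnear} gives $\omega_N(\delta)\le(2^{N-1}-1)\delta$. Now let $\phi\in\Pi_{NR}$ minimize the expected total cost. Nature can keep $y_t\equiv\alpha$, so $v\ge\E^\phi Z_N$. A random variable $y_N\in[0,1]$ with mean $\alpha$ satisfies $\E|y_N-\alpha|\le2\alpha(1-\alpha)$. By \eqref{epay}, $v(\phi,\pi^\B)\le\E^\phi Z_N+2(1-\alpha)$ for all $\pi^\B$. This completes the proof of the upper bound.

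For the lower bound, take $\beta=1$ and $q_t:=\frac1{16}(3/4)^{N-1-t}$ for $t<N$. Then $\sum_tq_t\le1/4$, $P_t\ge1/2$, and $|Z_N|\le3$. Since $(3/4)^2>1/2$,
\[
P_tq_{t-1}q_t\ge\frac12\cdot\frac3{1024}\cdot2^{-(N-1-t)}=3\cdot2^{t-N-10}.
\]
Let $\mathcal I_N$ be this problem with all costs divided by 3. It is 1-bounded. Lemma~\ref{lins} with $T=N-1$ shows that in $\mathcal I_N$
\begin{equation}\label{eIN}
\Loss_\delta(\phi)\ge(2^{N-1}-1)\delta\quad\text{for all }\phi\in\Pi_{NR},\quad\text{if }\ \delta\le(1-\alpha)2^{-N-10}=2^{2-N}\kappa.
\end{equation}
At the largest of these values of $\delta$ the bound is at least $\kappa$, and $\Loss_\delta$ is nondecreasing in $\delta$.

(ii) Write $\gamma=\gamma(\beta)$, so that $(\beta/2)^\gamma=\beta$ and $(2/\beta)^{1-\gamma}=2$. For $\delta\in(0,1]$ choose $T\ge1$ with $(\beta/2)^T\le\delta\le(\beta/2)^{T-1}$. Then $\beta^T\le\delta^\gamma$ and $2^{T-1}\le\delta^{\gamma-1}$, and Lemma~\ref{lnear} gives $\Loss_\delta(\phi^\near)\le3\delta^\gamma$. For $\delta=0$, let $T\to\infty$ in that lemma.

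Given $\gamma'>\gamma$, choose $q$ so small that $\tilde\beta:=\beta(1-2q)$ satisfies $\tilde\gamma:=\gamma(\tilde\beta)<\gamma'$. In the infinite-horizon insurance problem $P_t=\tilde\beta^t$. For small $\delta>0$, let $T\ge1$ be the largest integer such that $(2/\tilde\beta)^T\delta\le(1-\alpha)q^2$. Then \eqref{elimit} holds, and $2^{T+1}>((1-\alpha)q^2/\delta)^{1-\tilde\gamma}$. Thus, for all $\phi\in\Pi_{NR}$,
\[
\Loss_\delta(\phi)\ge2^{T-1}\delta\ge\tfrac14\bigl((1-\alpha)q^2\bigr)^{1-\tilde\gamma}\delta^{\tilde\gamma}.
\]
Multiplying the costs by $(1-\beta)/3$ makes the problem 1-bounded and changes only the constant factor in this bound. Since $\tilde\gamma<\gamma'$, the claim follows.
\end{proof}

\begin{remark}
The restriction to $\Pi_{NR}$, which is the class in the main theorem of \cite{FD}, is essential for these examples. By \eqref{estage}, a DM who observes the levels, or who tosses a fair coin at each step, pays at most $v$ in the insurance problem against every policy of Nature.
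\end{remark}

\section{Properties of the Endpoint Selection Problem}\label{s6}

This section does not involve MDPs. Closed intervals $J_0,J_1,\ldots$ are presented one at a time. Each has at least one finite endpoint, and all finite endpoints, as well as $m_0$, belong to $[-K,K]$. The interval $J_t$ contains $m_t$, and $m_{t+1}$ is selected by the list rule.

\begin{lemma}\label{linv}
At the beginning of step $t$, the last record is $(m_t,0,1)$, all $n_i\le t+1$, and
\begin{equation}\label{einv}
2K\ge\rho_1\ge\cdots\ge\rho_k,\qquad |u_{i+1}-u_i|\le(n_i-n_{i+1})\rho_i,\qquad |m_t-u_i|\le n_i\rho_i.
\end{equation}
\end{lemma}
\begin{proof}
The claims on the last record and on the ages are immediate, and the ages decrease along the list. The first two relations in \eqref{einv} follow by induction. Indeed, $\Delta_t(u_j)\le2K$, and the choice of $j$ ensures that the new $\rho_j$ does not exceed $\rho_{j-1}$ if $j>1$. After (L2) we have $|m_{t+1}-u_j|\le n_j\rho_j$, which becomes the second relation for $i=j$ after (L3). The differences of the other ages do not change. The third relation follows by summing the second one and using the first.
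\end{proof}

Fix $\eta\in(0,2K]$, and write $\bar\rho:=\max\{\rho,\eta\}$. To a record $(u,\rho,n)$ we assign the function
\[
f_{u,\rho,n}(d,X):=n^{-3}(\eta/\bar\rho)^{2/3}\bigl(ud+2n\bar\rho|d|-X\bigr),\qquad (d,X)\in\mathbb R^2.
\]
Let $F_t$ be the minimum of these functions over the records present at the beginning of step $t$, and let
\[
\mathcal C_t:=\{(d,X):\ X\le md\text{ for all }m\in J_t\}.
\]

\begin{lemma}\label{lmono}
The inequality $F_{t+1}\le F_t$ holds on $\mathcal C_t$.
\end{lemma}
\begin{proof}
Let $(d,X)\in\mathcal C_t$. We first prove two inequalities for a triple $(u,\rho,n)$ with $|m_t-u|\le n\rho$:
\begin{align}
f_{u,\rho',n}(d,X)&\le f_{u,\rho,n}(d,X)&&\text{if }\rho\le\rho'\le\Delta_t(u)/n,\label{eE}\\
f_{u',\rho,n'}(d,X)&\le f_{u,\rho,n}(d,X)&&\text{if }n'\ge n\text{ and }|u'-u|\le(n'-n)\rho.\label{eI}
\end{align}

In \eqref{eE} we may assume that $\rho'>\bar\rho$, since otherwise the two functions coincide. The open interval with center $u$ and radius $n\rho'$ contains the point $m_t\in J_t$ and contains no endpoint of $J_t$. Therefore its closure lies in $J_t$, and
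\[
Y:=ud-X\ge n\rho'|d|=:W.
\]
For $\tau:=\bar\rho/\rho'\in(0,1)$ we obtain
\[
Y+2\tau W\ge\frac{1+2\tau}3(Y+2W)\ge\tau^{2/3}(Y+2W).
\]
The difference between the two sides of the first inequality is $\frac23(1-\tau)(Y-W)$, and the second one is the inequality between the arithmetic and geometric means. This proves \eqref{eE}.

For \eqref{eI}, the inequality $X\le m_td$ implies $\Gamma:=ud+2n\bar\rho|d|-X\ge n\bar\rho|d|$. Hence
\[
u'd+2n'\bar\rho|d|-X\le\Gamma+3(n'-n)\bar\rho|d|\le\Bigl(1+3\frac{n'-n}n\Bigr)\Gamma\le\Bigl(\frac{n'}n\Bigr)^3\Gamma,
\]
which proves \eqref{eI}.

Now consider step $t$. Each record $i$ deleted in (L1) satisfies $\Delta_t(u_i)>n_i\rho_{i-1}$. By \eqref{einv}, \eqref{eE}, and \eqref{eI}, at the point $(d,X)$
\[
f_{u_i,\rho_i,n_i}\ge f_{u_i,\rho_{i-1},n_i}\ge f_{u_{i-1},\rho_{i-1},n_{i-1}}.
\]
So (L1) does not change the minimum. Step (L2) does not increase it by \eqref{eE}. Increasing the ages does not increase it by \eqref{eI} with $u'=u$, and neither does appending a record.
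\end{proof}

\section{Proof of Theorem~\ref{T3}}\label{s7}

Let the DM play $\phi^\lst$ in a $K$-bounded problem. By Lemma~\ref{lbasic}(a), the results of Section~\ref{s6} apply along every trajectory, and the function $F_{t+1}$ is determined by $h_t$. We use the variables $d_t$ and $X_t$ from Section~\ref{s4}. Lemma~\ref{lmono} controls the move of the DM, and the following lemma controls the move of Nature. Its proof shows that Nature incurs slack when it changes the sign of $d_t$.

\begin{lemma}\label{lnature}
For every $t<N$,
\[
\E_tF_{t+1}(d_{t+1},X_{t+1})\le F_{t+1}(d_t,X_t+r_t)+2s_t+2\eta\bigl(\E_t|d_{t+1}|-|d_t|\bigr).
\]
\end{lemma}
\begin{proof}
Write $F=F_{t+1}$, $m=m_{t+1}$, $Q=Q_{h_t,a_t}$, $d=d_t$, $d'=d_{t+1}$, and $X'=X_{t+1}$. By step 2.2, $X_t+r_t=Q(y_t)-Q(\hat y_t)$. Define
\[
D:=md-(X_t+r_t),\qquad D':=md'-X'.
\]
Both quantities are nonnegative, since $m\in\partial Q(\hat y_t)$ and $m\in\partial V_{h_{t+1}}(\hat y_{t+1})$. The nominal allocation is optimal, so $\E_tD'=D+s_t$. The last record gives
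\begin{equation}\label{efresh}
F(d,X_t+r_t)\le D+2\eta|d|,\qquad F(d',X')\le D'+2\eta|d'|.
\end{equation}
If $d=0$, then $X_t+r_t=D=0$ and $F(0,0)=0$, and the lemma follows from \eqref{efresh}.

Let $d>0$, and put $\ell:=\E_t\max\{-d',0\}$, so that $\E_t|d'|-|d|=2\ell$. The function $\psi(z):=mz-Q(\hat y_t+z)+Q(\hat y_t)$ is convex, $\psi(0)=0$, and $\psi(d)=D$. The componentwise maximum of the true and nominal allocations is an allocation of $\hat y_t+d+\ell$. Convexity and \eqref{eopt} therefore give
\[
D(1+\ell/d)\le\psi(d+\ell)\le\E_t[D'\mathbf 1\{d'>0\}].
\]
Since $\E_tD'=D+s_t$, it follows that
\begin{equation}\label{esign}
\ell D/d+\E_t[D'\mathbf 1\{d'\le0\}]\le s_t.
\end{equation}

Let $(u,\rho,n)$ be a record attaining the minimum in $F(d,X_t+r_t)$. Put $\mu:=n^{-3}(\eta/\bar\rho)^{2/3}\le1$ and $\nu:=\mu(u-m+2n\bar\rho)$. Then $F(d,X_t+r_t)=\mu D+\nu d$, and \eqref{efresh} implies $\nu\le D/d+2\eta$. On the event $\{d'>0\}$ the same record gives $F(d',X')\le\mu D'+\nu d'$. On the complementary event we use \eqref{efresh}. Thus
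\begin{align*}
\E_tF(d',X')&\le\mu(D+s_t)+\nu(d+\ell)+\E_t[D'\mathbf 1\{d'\le0\}]+2\eta\ell\\
&\le\mu D+\nu d+s_t+\ell D/d+\E_t[D'\mathbf 1\{d'\le0\}]+4\eta\ell\\
&\le F(d,X_t+r_t)+2s_t+4\eta\ell,
\end{align*}
where the last inequality is due to \eqref{esign}. The case $d<0$ is symmetric, with the componentwise minimum of the two allocations in place of their maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $T\le N$ be finite, and put $\Phi_t:=F_t(d_t,X_t)$. Then $\Phi_0=0$. Also $\Phi_T\ge0$, by \eqref{einv} and the inequality $X_T\le m_Td_T$. For $t<T$, Lemma~\ref{linv} shows that the coefficient of $-X$ in each function defining $F_{t+1}$ is at least
\[
\mu_*:=(T+1)^{-3}\bigl(\eta/(2K)\bigr)^{2/3}.
\]
Since $(d_t,X_t)\in\mathcal C_t$ by \eqref{econe}, Lemma~\ref{lmono} gives
\[
F_{t+1}(d_t,X_t+r_t)\le F_{t+1}(d_t,X_t)-\mu_*r_t\le\Phi_t-\mu_*r_t.
\]
We combine this inequality with Lemma~\ref{lnature}, take expectations, and sum over $t<T$. Since $\E|d_T|\le\E y_T+\E\hat y_T=2\alpha$, the result is
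\[
\mu_*\,\E\sum_{t<T}r_t\le2\alpha S+4\alpha\eta.
\]
By \eqref{etel},
\[
\alpha^{-1}\E V_{h_T}(y_T)-v\le(T+1)^3(2K/\eta)^{2/3}(2S+4\eta).
\]
The policy $\phi^\lst$ does not depend on $\eta$. If $0<S\le2K$, take $\eta=S$ and use $6\cdot2^{2/3}<10$. If $S=0$, let $\eta\downarrow0$. In both cases the theorem follows by setting $T=N$ or by applying \eqref{etrunc}. If $S>2K$, the theorem holds because all payoffs belong to $[-K,K]$.
\end{proof}

The next example shows that Theorem~\ref{T3} fails for the nearest rule.

\begin{example}
Let $\beta=1$, $n\ge2$, $N=n+1$, and $b_t:=(2/3)^{n-t}$. Let $q_0=1/2$, $q_n=1$, and $q_t=q$ for $0<t<n$, where $q>0$ is small. At the state $g_t$, $t=0,\ldots,n$, the action ``go'' ends the process at the cost $b_t$ with probability $q_t$, and otherwise leads to $g_{t+1}$ at no cost. Let $w_t\le1$ be the expected cost from $g_t$ if this action is always used. For $t\ge1$ there is a second action, which ends the process at the cost 2 with probability $\alpha w_t/2$ and at no cost otherwise. Its $Q$-function is $\min\{2y,\alpha w_t\}$.

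Since $0<b_t<b_{t+1}$, backward induction gives the following facts. After ``go'', the only optimal allocation of $\alpha$ is the constant one, and the $Q$-function of ``go'' has the value $\alpha w_t$ and the derivative $b_t$ at $\alpha$. For $t\ge1$, the value function at $g_t$ has the superdifferential $[0,b_t]$ at $\alpha$ and equals its maximum $\alpha w_t$ on $[\alpha,1]$. The number $b_{t-1}$ is closer to $b_t$ than to 0, so $\phi^\near$ always chooses ``go''.

Let Nature assign the level $\alpha+d$ to $g_1$, where $d:=\min\{\alpha,1-\alpha\}$, and assign the level 1 to the end of the process at $g_1,\ldots,g_{n-1}$. For small $q$ the levels at $g_1,\ldots,g_n$ stay above $\alpha$, so all allocations except the first one are optimal. Thus $S=b_0d/(2\alpha)$ is exponentially small in $n$, while $v(\phi^\near,\pi^\B)-v\to(1-b_0)d/(2\alpha)$ as $q\to0$.
\end{example}

\section{Proofs of Theorems~\ref{T2} and~\ref{T4}}\label{s8}

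We first attach the insurance problem to a choice between two nearly equivalent actions. Let $n\ge2$, and let $C_1,C_2\in[-1,1]$ be the total costs of two uncontrolled finite Markov chains over $n$ steps. Define a problem with $\beta=1$ and $N=n+1$ as follows. At the initial state there are two cost-free actions $i=1,2$. Action $i$ leads to the initial state $g_0$ of $\mathcal I_n$ with probability $1/2$, to the initial state of chain $i$ with probability $\lambda:=\alpha(1-\alpha)/2$, and to $\mathsf e$ with probability $1/2-\lambda$. This problem is 1-bounded. We write $z^+:=\max\{z,0\}$.

\begin{lemma}\label{lamp}
If a policy $\phi\in\Pi_{NR}$ starts with an action $i$ such that $\E C_i^+\ge\E C_{3-i}^++2^{-n-10}$, then $\Loss_0(\phi)\ge\kappa$.
\end{lemma}
\begin{proof}
Let $\bar v$ be the value of $\mathcal I_n$. At every level, the value function is at most $\alpha\bar v$ at $g_0$ by Lemma~\ref{lins}, and it is at most $\E C_j^+$ at the start of chain $j$. After action $j$, Nature can attain both bounds simultaneously. It assigns the level $\alpha$ to $g_0$, uses the levels $P(C_j>0\,|\,h_t)$ in the chain, and assigns to $\mathsf e$ the level
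\[
\frac{\alpha/2-\lambda P(C_j>0)}{1/2-\lambda}\in[0,1].
\]
Consequently,
\[
v=\frac{\bar v}2+\frac{1-\alpha}2\,\E C_{3-i}^+.
\]

Let Nature use these levels, and put $\delta:=(1-\alpha)2^{-n-10}$. After action $3-i$, let it play optimally in $\mathcal I_n$. After action $i$, let it play in $\mathcal I_n$ the $\delta$-optimal policy used for \eqref{eIN}, constructed for the continuation of $\phi$. Action $i$ increases the contribution of the chain to the payoff by at least $\delta/2$, while the contribution of $\mathcal I_n$ decreases by at most $\delta/2$, whatever the DM does. So this policy of Nature is optimal. Its payoff against $\phi$ is at least
\[
v+\frac\delta2+\frac{(2^{n-1}-1)\delta}2=v+2^{n-2}\delta=v+\kappa.\qedhere
\]
\end{proof}

For the upper bounds we compare a problem with its approximation, whose objects are marked by tildes. Lemma~\ref{lnear} and Theorem~\ref{T3} remain valid for time-dependent costs, since time can be included in the state.

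\begin{lemma}\label{lpert}
Consider two $K$-bounded problems with the same states, actions, initial state, and finite horizon $N$. Suppose that $\sum_{x'}|p(x'|z,a)-\tilde p(x'|z,a)|\le\zeta$ for all $z$ and $a\in A(z)$. Suppose also that every trajectory feasible for the second problem is feasible for the first one and satisfies $|Z_N-\tilde Z_N|\le K\zeta$. Let $\tilde\phi^\near$ and $\tilde\phi^\lst$ be computed for the second problem and extended arbitrarily to other histories. Then in the first problem, for $\xi:=5NK\zeta/\alpha$,
\[
\Loss_0(\tilde\phi^\near)\le2^N\xi,\qquad \Loss_{\rm p}(\tilde\phi^\lst)\le10(N+1)^3K^{2/3}(2N\xi)^{1/3}+2\xi.
\]
\end{lemma}
\begin{proof}
A nonrandomized policy of Nature assigns a level $y(h)$ to each feasible history. We call this assignment a \emph{plan}. Against a plan, every policy of the DM acts as a risk-independent one.

It is sufficient to consider plans in both losses. For $\Loss_0$, replace an optimal policy with the plan in which $y(h)$ is the expected level that this policy produces along $h$. The plan has the same payoff against each policy from $\Pi$, and so it is optimal. For $\Loss_{\rm p}$, sample in advance all moves of a persistently optimal policy on the finite tree of histories. This represents the policy as a mixture of plans that use only optimal allocations.

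Let $y(\cdot)$ be an allocation of $y$ for $p$, and let $\tilde y\in[0,1]$. By moving all components in the same direction, we obtain an allocation $\tilde y(\cdot)$ of $\tilde y$ for $\tilde p$ such that
\begin{equation}\label{emove}
\sum_{x'}\tilde p(x'|z,a)|\tilde y(x')-y(x')|\le|\tilde y-y|+\zeta.
\end{equation}
The same holds with the two problems interchanged, if undefined components are first set to 0. By Lemma~\ref{lbasic}(a), all functions in \eqref{eopt} are $K$-Lipschitz and bounded by $K$ in absolute value. Applying \eqref{emove} with $\tilde y=y$ shows that one step of \eqref{eopt} increases the uniform distance between the value functions of the two problems by at most $2K\zeta$. Hence $|V_h-\tilde V_h|$ and $|Q_{h,a}-\tilde Q_{h,a}|$ are at most $3NK\zeta$ for histories feasible in the second problem.

Given a plan $y$, construct a plan $\tilde y$ for the second problem by applying \eqref{emove} successively. Under any policy from $\Pi$ we have $\tilde\E|\tilde y(h_t)-y(h_t)|\le N\zeta$, and the two distributions of trajectories differ by at most $N\zeta$ in the $\ell_1$ norm. Therefore
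\[
\bigl|\E V_{h_t}(y(h_t))-\tilde\E\tilde V_{h_t}(\tilde y(h_t))\bigr|\le5NK\zeta=\alpha\xi,
\]
and the same bound holds for $Q_{h_t,a_t}$. Thus the values of the two games differ by at most $\xi$, the payoffs of the two plans differ by at most $\xi$, and their slacks differ by at most $2N\xi$.

If $y$ is optimal, then $\tilde y$ is $2\xi$-optimal, and Lemma~\ref{lnear} gives $v(\tilde\phi^\near,y)-v\le(2^{N-1}-1)2\xi+2\xi=2^N\xi$. If $y$ uses only optimal allocations, then the slack of $\tilde y$ is at most $2N\xi$, and Theorem~\ref{T3} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(i) Given positive integers $w_1,\ldots,w_k$ with the sum $W$ and an integer $B\in[0,W)$, it is \#P-hard to count the subsets of total weight at most $B$; see, e.g., \cite{DF}. Let $\Sigma$ be the weight of a uniformly random subset. For $b\in\{B,B+1\}$, the number $I_b:=2^k\E(\Sigma-b)^+$ is an integer from $[0,2^kW]$, and $I_B-I_{B+1}$ is the number of subsets of weight greater than $B$. So it suffices to compute $I_b$.

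For an integer $j\in[0,2^kW)$, take
\[
C_1:=\frac{\Sigma-b}W,\qquad C_2:=\frac{j+1/2}{2^kW},\qquad n:=k+\lceil\log_2W\rceil+1.
\]
The cost $C_1$ is generated in $k$ steps by a chain with $2k+1$ states, whose $l$-th step costs $(w_l-b/k)/W$ or $-b/(kW)$ with equal probabilities. The resulting problem has polynomial size, and $|\E C_1^+-\E C_2^+|\ge1/(2^{k+1}W)\ge2^{-n}$. By Lemma~\ref{lamp}, every policy $\phi\in\Pi_{NR}$ with $\Loss_0(\phi)\le\epsilon$ starts with action 1 if $I_b\le j$ and with action 2 otherwise. Binary search over $j$ finds $I_b$ with polynomially many queries.

(ii) Let $n=N-1$ and $\theta:=2^{-n-10}$. Consider two problems in which $C_2=1/2$, and $C_1\in\{0,1\}$ has the mean $1/2+\theta$ or $1/2-\theta$. Each chain needs one new state, from which the process moves to $\mathsf e$ or $\mathsf f$, so there are $N+5$ states. By Lemma~\ref{lamp}, the first action of a successful output identifies the problem. Suppose that the learner uses at most $M$ samples. Only samples of $C_1$ carry information. Hence the total variation distance between the two distributions of $M$ such samples is at least $1/2$. The Kullback--Leibler divergence for one sample is $2\theta\ln\frac{1+2\theta}{1-2\theta}\le16\theta^2$. Pinsker's inequality gives $1/4\le8M\theta^2$, and so $M\ge4^{N+9}/32\ge4^N$.

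For the upper bound, let $\tilde p$ consist of the empirical distributions. They are concentrated on possible transitions, so the empirical problem is 1-bounded. By Hoeffding's inequality, $O(|\X|^2\zeta^{-2}\ln(2|\X||\A|))$ samples for each state-action pair ensure the assumptions of Lemma~\ref{lpert} with probability at least $3/4$. For $\zeta:=\alpha\epsilon2^{-N}/(5N)$, that lemma gives $\Loss_0(\tilde\phi^\near)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Choose a positive integer $1/\zeta$, polynomial in $N$, $1/\alpha$, and $1/\epsilon$, such that the second bound in Lemma~\ref{lpert} with $K=2$ is at most $\epsilon$. The statement on learning follows by applying that bound to the empirical problem, as in the preceding proof.

For the statement on computation, round all discounted one-step and terminal costs to multiples of $\vartheta:=\zeta/(N+1)$. The rounded problem is 2-bounded and satisfies the assumptions of Lemma~\ref{lpert}. It remains to run Algorithm Slope for it in polynomial time.

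At each reachable pair of a time and a state, the functions $\tilde V$ and $\tilde Q$ are piecewise linear. They are obtained by merging the lists of slopes of the next stage \cite[Section 6, Subroutine 1]{FD} and by taking lower envelopes. Their slopes are multiples of $\vartheta$, and by Lemma~\ref{lbasic}(a) these slopes lie in an interval of length 4. Thus each function has at most $k:=4/\vartheta+1$ pieces.

To bound the lengths of the numbers, consider for each such function $f$ the intercepts $\max_y\{f(y)-j\vartheta y\}$, where $j$ is an integer. For a function $\tilde Q$, they are $p$-averages of intercepts of the next stage. For a lower envelope, the maximum is attained at 0, at 1, or at a crossing of two lines whose slopes differ by $i\vartheta$ with $1\le i\le k$. So one stage multiplies a common denominator of $\vartheta$ and all intercepts by at most $k!$ times a common denominator of the transition probabilities. Hence all pieces and breakpoints have descriptions of polynomial length.

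Finally, an optimal allocation in step 2.3 is found by filling the linear pieces in decreasing order of their slopes. This adds polynomially many digits to $\hat y_t$ at each step. The list has at most $N+1$ records. Therefore each action of $\tilde\phi^\lst$ is computed in polynomial time.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BO} N.~B\"auerle and J.~Ott. Markov decision processes with average-value-at-risk criteria. \emph{Math. Methods Oper. Res.} 74:361--379, 2011.

\bibitem{BS} N.~Brown and T.~Sandholm. Safe and nested subgame solving for imperfect-information games. \emph{Advances in Neural Information Processing Systems} 30, 2017. arXiv:1705.02955.

\bibitem{CL} C.~Ch\'avez and Y.~Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

\bibitem{CTMP} Y.~Chow, A.~Tamar, S.~Mannor, and M.~Pavone. Risk-sensitive and robust decision-making: a CVaR optimization approach. \emph{Advances in Neural Information Processing Systems} 28, 2015.

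\bibitem{DF} M.~E. Dyer and A.~M. Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.} 17:967--974, 1988.

\bibitem{FD} E.~A. Feinberg and R.~Ding. Dynamically augmented CVaR for MDPs. arXiv:2211.07288.

\bibitem{GS} S.~Ganzfried and T.~Sandholm. Safe opponent exploitation. \emph{ACM Trans. Econ. Comput.} 3(2), 2015.

\bibitem{GD} M.~Godbout and A.~Durand. On the fundamental limitations of dual static CVaR decompositions in Markov decision processes. arXiv:2507.14005, 2025.

\bibitem{Hau} J.~L. Hau, E.~Delage, M.~Ghavamzadeh, and M.~Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. \emph{Advances in Neural Information Processing Systems} 36, 2023.

\bibitem{JT} L.~Jeary and P.~Turrini. Safe opponent exploitation for epsilon equilibrium strategies. arXiv:2307.12338, 2023.

\bibitem{KS} M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49:209--232, 2002.

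\bibitem{MB} P.~McCracken and M.~Bowling. Safe strategies for agent modelling in games. \emph{AAAI Fall Symposium on Artificial Multi-agent Learning}, 2004.

\bibitem{Muni} A.~Muni, V.~Taboga, E.~Derman, P.-L. Bacon, and E.~Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.

\bibitem{PP} G.~Ch. Pflug and A.~Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. \emph{Math. Oper. Res.} 41:682--699, 2016.

\bibitem{WKS} K.~Wang, N.~Kallus, and W.~Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{Proceedings of the 40th International Conference on Machine Learning}, 2023.

\end{thebibliography}

\end{document}
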